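# Coupled Kronecker Adaptivity Requires Cubic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo and its coupled variants learn two Kronecker factors online, with $O(m^2+n^2)$ numbers of state for an $m\times n$ parameter. We ask whether any optimizer of this size can compete with the best Kronecker preconditioner in hindsight, and we determine the memory this task needs. Up to logarithmic factors, the optimal competitive ratio is $\sqrt{m+n}$, and **$mn(m+n)$ bits are necessary and sufficient** for a deterministic learner to attain it. For $n\times n$ parameters, a learner with $S\ge n^2$ bits has ratio $\tilde\Omega(n^{7/2}/S)$. With Shampoo's memory, it is therefore a factor $n$ from optimal. It cannot even recover the full-matrix regret bound with the second-moment matrix replaced by its best Kronecker majorant. In contrast, quadratic memory suffices to adapt to one factor. The lower bound places no restriction on the update rule or the running time. The matching learner, which takes exponential time, enforces a Loewner order constraint on rank-one matrices only.

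## 1 Introduction

Full-matrix adaptive methods (Duchi et al., 2011) maintain the second-moment matrix $H_t=\sum_{s\le t}g_sg_s^\top$, which has $n^4$ entries for an $n\times n$ parameter. Shampoo (Gupta et al., 2018) replaces it by a Kronecker product $L_t\otimes R_t$ and estimates each factor separately. Coupled methods let each factor depend on the other (Lin et al., 2025).

Our starting point is *Adaptive Regularization through Coupled Kronecker Factoring* (Anonymous, 2027), which asks how the factors should be learned together so that regret is small. That paper imposes the constraint

$$L_t\otimes R_t\succeq L_{t-1}\otimes R_{t-1}+g_tg_t^\top \tag{1}$$

and proves $O(\sqrt T)$ regret for damped coupled updates. Its bounds involve the factors that the algorithm produces. They make no comparison with the best factors for the sequence.

Two questions follow: a) how closely can an online learner match the best pair of factors, and b) can it do so within the memory of the factors themselves? The second matters because saving memory is a main purpose of Kronecker factoring. We answer both.

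- We prove a **memory lower bound for every deterministic optimizer** (Theorem 3.5). For square parameters, a ratio $\rho$ with $S\ge n^2$ bits forces $\rho S=\tilde\Omega(n^{7/2})$.
- We give a **matching learner** with ratio $\tilde O(\sqrt{m+n})$ and $\tilde O(mn(m+n))$ bits (Theorem 3.3). The ratio is optimal, and so is the memory for that ratio, in every shape (Corollary 3.6).
- We show that **the extra memory is the cost of coupling**. Against one-sided preconditioners, Shampoo's memory suffices for the same ratio (Proposition 3.4).

### 1.1 Preliminaries

**Notation.** Throughout, $m\le n$. We identify a matrix $G\in\mathbb R^{m\times n}$ with its row-major vectorization $g$, so $ab^\top$ corresponds to $a\otimes b$. For $P\succeq0$, let $\|G\|_P^2=g^\top Pg$. Tildes hide factors polylogarithmic in $n$ and $T$.

**Regret.** Let $\mathcal W$ be the Frobenius unit ball. In round $t\le T$, the learner plays $W_t\in\mathcal W$ and receives a gradient with $\|G_t\|_F\le1$. We study

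$$\mathcal R_T(U)=\sum_{t=1}^T\langle G_t,W_t-U\rangle,\qquad U\in\mathcal W.$$

This equals the regret for linear losses and bounds it for convex losses.

**Memory.** An *$S$-bit learner* keeps a state in $\{0,1\}^S$ between rounds. Its play is an arbitrary function of $t$ and the state. Its next state is an arbitrary function of $t$, the state and $G_t$. All learners are deterministic and know $T$.

## 2 Related Work

**Kronecker preconditioning.** Gupta et al. (2018), Duvvuri et al. (2024), Jiang et al. (2026) and Anonymous (2027) bound the regret of particular update rules. Xie et al. (2025) analyze preconditioner families that come from matrix algebras. Their analysis includes one-sided Shampoo, and they show that two-sided products fall outside it. Lin et al. (2025) and Liu et al. (2026) study which divergence should be used to fit the factors. None of these results limits what an arbitrary optimizer with the same memory can do.

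**Full-matrix bounds.** In dimension $d$, regret $\tilde O(\sqrt d\,\|U\|_{H_T})$ is attainable, up to lower-order terms, with $O(d^2)$ stored numbers (Cutkosky & Orabona, 2018; Cutkosky, 2020). For square matrices, this gives ratio $\tilde O(n)$ with $O(n^4)$ numbers. Theorem 3.3 improves both.

**Memory lower bounds.** Lower bounds up to quadratic in the dimension are known for linear prediction and convex optimization (Dagan et al., 2019; Sharan et al., 2019; Marsden et al., 2022; Blanchard, 2024). A linear space of matrices of rank at most one has dimension at most $n$. Embedding those problems in such a space gives at most about $n^2$ bits, which Shampoo already has.

The closest result in form is by Brown et al. (2022). For certain sparse classifiers, they show that sample-optimal learning needs memory about equal to the example size times the hypothesis size. Their bound covers randomized learners and i.i.d. data, which ours does not. Garg et al. (2018) prove a cubic bound for quadratic equations over $\mathbb F_2$. We know of no earlier superquadratic bound for Kronecker preconditioning.

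**Borrowed tools.** Thick sets and the projection argument of Lemma A.2 are due to Raz & McKenzie (1999). The collision estimate in Lemma A.3 follows the proof pattern of the leftover hash lemma. The exponential potential follows Koolen & van Erven (2015), and the sketch combines random signs (Achlioptas, 2003) with merge-and-reduce (Bentley & Saxe, 1980).

## 3 The Memory Cost of Coupling

### 3.1 The best Kronecker preconditioner in hindsight

Projected gradient descent from $0$, with a fixed preconditioner $P$ and a tuned step size, has the standard regret bound $\|U\|_P(\sum_t\|G_t\|_{P^{-1}}^2)^{1/2}$. The best such bound over Kronecker products is

$$\mathcal B_T(U)=\inf_{L,R\succ0}\ \|U\|_{L\otimes R}\sqrt{\operatorname{tr}\big((L\otimes R)^{-1}H_T\big)}. \tag{2}$$

A learner has **ratio $\rho$** if, for every gradient sequence and every $U\in\mathcal W$,

$$\mathcal R_T(U)\le\rho\,\mathcal B_T(U)+T^{1/4}. \tag{3}$$

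The last term allows for lower-order costs.

Constraint (1) suggests a second benchmark: the best Kronecker majorant of $H_T$. The two benchmarks agree on rank-one comparators, so one lower bound will cover both.

**Lemma 3.1 (Rank-one comparators).** *If $U$ has rank one, then*

$$\mathcal B_T(U)=\inf\{\|U\|_{L\otimes R}:L,R\succ0,\ L\otimes R\succeq H_T\}=\|U\|_{H_T}.$$

*Proof.* Both quantities are at least $\|U\|_{H_T}$. For the first, use $\langle G_t,U\rangle^2\le\|U\|_P^2\|G_t\|_{P^{-1}}^2$.

For the converse, scale $U$ to $ab^\top$ with $a,b$ unit vectors. For $\kappa\ge1$, take $L=aa^\top+\kappa(I-aa^\top)$ and $R=bb^\top+\kappa(I-bb^\top)$. Then $L\otimes R$ has eigenvalue $1$ on $U$ and eigenvalues at least $\kappa$ on $U^\perp$. Hence

$$\operatorname{tr}\big((L\otimes R)^{-1}H_T\big)\le\|U\|_{H_T}^2+T/\kappa .$$

For any $\lambda>\|U\|_{H_T}^2$, a Schur complement also gives $\lambda L\otimes R\succeq H_T$ once $\kappa$ is large. Let $\kappa\to\infty$. ∎

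### 3.2 A Loewner constraint on rank-one matrices

Fix a $1/T$-net $\mathcal N$ of the unit-norm rank-one matrices, in Frobenius distance. A product of two sphere nets gives $|\mathcal N|\le(5T)^{m+n}$. We relax (1) by allowing any $\tilde H_t\succeq0$ with $\tilde H_0=0$ and

$$\|u\|_{\tilde H_t}^2\ge\|u\|_{\tilde H_{t-1}}^2+\langle G_t,u\rangle^2\qquad\text{for all }u\in\mathcal N. \tag{4}$$

Let $J=\lceil\log_2T\rceil$ and $Z_t=-\sum_{s\le t}G_s$. Define

$$\Phi_t(Z)=\frac1{J|\mathcal N|}\sum_{\eta\in\{2^{-1},\dots,2^{-J}\}}\ \sum_{u\in\mathcal N}\exp\big(\eta\langle Z,u\rangle-\eta^2\|u\|_{\tilde H_t}^2\big).$$

The learner plays

$$W_{t+1}=\nabla\Phi_t(Z_t-Y_t),\qquad Y_t\in\arg\min_Y\ \|Y\|_F+\Phi_t(Z_t-Y). \tag{5}$$

Put $\ell=\ln\big(J|\mathcal N|(T+1)\big)=O(n\log T)$.

**Lemma 3.2 (Regret under the relaxed constraint).** *Let $T\ge4$. Assume (4), and assume $\|u\|_{\tilde H_T}\le2\|u\|_M$ on $\mathcal N$ for some $0\preceq M\preceq TI$. Then (5) plays in $\mathcal W$. For every decomposition of $U\in\mathcal W$ as a sum of rank-one matrices $U_i$,*

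$$\mathcal R_T(U)\le1+\sum_i\big(6\sqrt\ell\,\|U_i\|_M+19\ell\,\|U_i\|_F\big).$$

**Theorem 3.3 (Cubic memory suffices).** *For $T\ge\max(n,4)$, there is an $O(mn^2\log^6T)$-bit learner with*

$$\mathcal R_T(U)\le C\sqrt{n\log T}\ \mathcal B_T(U)+Cn^2\log T \tag{6}$$

*for every sequence and every $U\in\mathcal W$, where $C$ is an absolute constant.*

**Proposition 3.4 (One factor).** *If $R=I_n$ is imposed in (2), then $O(mn\log T)$ bits suffice for (6).*

*Proof sketch.* Constraint (4) involves only $\exp(\tilde O(n))$ test matrices. A sketch made of $\tilde O(n)$ signed sums of gradients can therefore satisfy it with constant inflation. Expanding $U$ in the eigenbasis of the best $L\otimes R$ turns Lemma 3.2 into (6). For one factor, the statistic $\sum_tG_tG_t^\top$ replaces the sketch. Full proofs are in Appendix A.2.

### 3.3 A lower bound for every update rule

**Theorem 3.5 (Memory–regret tradeoff).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le m\le n$, $T\ge n^4$ and $S\ge\max(mn,\log_2T)$. Put $\epsilon=n^{-9}$ and*

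$$K=\max\left\{n,\ \left\lceil\frac{c\,n}{\log n}\cdot\frac{mn^2}{S}\left(1+\frac{m^2n}{S}\right)\right\rceil\right\}. \tag{7}$$

*For every $S$-bit learner, there are linear losses and a rank-one $U\in\mathcal W$ such that*

$$\|U\|_{H_T}\le\epsilon\sqrt T,\qquad \mathcal R_T(U)\ge\tfrac18\sqrt K\,\epsilon\sqrt T .$$

*Proof sketch (full proof in Appendices A.3–A.5).* We reduce to a game in which the adversary shows a matrix $X$ and the learner answers with a sign $y$. The adversary wants a long run for which some rank-one $u$ satisfies $\langle X,u\rangle=y$ at every step. The three factors in (7) come from three nested stages.

*Step 1 (a block).* The adversary holds $r\approx mn$ random rank-one candidates, each with about $n$ hidden bits. A matrix $X$ has enough entries to give each candidate its own offset. After giving up $O(S/n)$ candidates, the adversary can make all the others agree with the learner's signs for $\Omega(n/\log n)$ steps.

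*Step 2 (a period).* A random list of candidates has this property for all memory states at once. The same list therefore lasts $\Omega(rn/S)$ blocks before half of it is lost.

*Step 3 (renewal).* There are few possible final states, so one of them is consistent with a $2^{-O(S/r)}$ fraction of all remaining comparators. The adversary draws a new list from that set. This can be done $\Omega(1+rm/S)$ times.

### 3.4 Optimal memory

**Corollary 3.6.** *Let $T=n^q$ for a fixed integer $q\ge40$, and let $n$ be large.*

1. *The best possible ratio is $\tilde\Theta(\sqrt n)$.*
2. *The least memory that attains ratio $\tilde O(\sqrt n)$ is $\tilde\Theta(mn^2)$ bits.*
3. *For $m=n$ and $S\ge n^2$, every $S$-bit learner has ratio $\Omega\big(n^{7/2}/(S\sqrt{\log n})\big)$.*

*The lower bounds also hold when $\mathcal B_T(U)$ in (3) is replaced by $\inf\{\|U\|_{L\otimes R}:L\otimes R\succeq H_T\}$.*

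*Proof.* For these horizons, $Cn^2\log T\le T^{1/4}\le\epsilon\sqrt T/n$. Theorem 3.3 gives the upper bounds. By Lemma 3.1 and Theorem 3.5, either benchmark forces $\rho\ge\sqrt K/8-1/n$. Substitute (7), padding the state to $mn$ bits if needed. ∎

## 4 Comparison with Existing Optimizers

Table 1 summarizes the square case.

| Benchmark | Bits of memory | Ratio |
|---|---|---|
| Best $L\otimes I$ | $\tilde O(n^2)$ | $\tilde O(n^{1/2})$ |
| Best $L\otimes R$ | $\tilde O(n^2)$ | $\tilde\Omega(n^{3/2})$ |
| Best $L\otimes R$ | $\tilde O(n^{5/2})$ | $\tilde\Omega(n)$ |
| Best $L\otimes R$ | $\tilde O(n^3)$ | $\tilde\Theta(n^{1/2})$ |

*Table 1: Best achievable ratios for $n\times n$ parameters.*

The second row applies to Shampoo, CASPR, SOAP and the fully and partially coupled methods, whenever they store polylogarithmically many bits per number. Changing the divergence, damping, momentum, grafting or number of inner iterations cannot avoid it.

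The majorant benchmark gives a further consequence. Full-matrix learners have regret $\tilde O(n)\|U\|_{H_T}$, up to lower-order terms. One might hope that a Kronecker method achieves the weaker bound $\tilde O(n)\|U\|_{L\otimes R}$ for every $L\otimes R\succeq H_T$. By Corollary 3.6, even this needs $\tilde\Omega(n^{5/2})$ bits.

The hard instances have simple good preconditioners. Taking $\kappa=n^{18}$ in Lemma 3.1 gives a bound of $\sqrt2\,\epsilon\sqrt T$, with factors that are described by $O(n)$ bits. The memory is needed to find these factors online.

## 5 Conclusion

For square parameters, adapting to a second Kronecker factor leaves the achievable ratio at $\tilde O(\sqrt n)$, but raises the memory needed for it from quadratic to cubic. This holds for all deterministic update rules.

The results have three limits. The lower bound concerns worst-case sequences, and does not cover learners with private randomness. The matching learner takes exponential time, and its scratch space within a round is not counted. Finally, we do not know whether the tradeoff is tight below cubic memory, where the true ratio may be larger still.

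## A Appendix

### A.1 Standard facts

**Random signs** (Achlioptas, 2003). Let $\Pi$ have $d$ rows and independent uniform $\pm1$ entries, and let $0<\delta<1$. For any fixed $x$,

$$\Pr\Big[\big|\|\Pi x\|^2-d\|x\|^2\big|>\delta d\|x\|^2\Big]\le2e^{-d\delta^2/12}.$$

**Convex concentration** (Boucheron et al., 2013, Theorem 6.10, rescaled). Let $f$ be separately convex and $\lambda$-Lipschitz on $[-1,1]^N$. For independent inputs in $[-1,1]$ and $t>0$,

$$\Pr[f>\mathbb Ef+t]\le e^{-t^2/(8\lambda^2)}.$$

### A.2 Proofs of the upper bounds

**Proof of Lemma 3.2.** The objective in (5) is coercive, so its minimum $\Psi_t$ is attained. Optimality makes $W_{t+1}$ a subgradient of $\|\cdot\|_F$ at $Y_t$. Hence $W_{t+1}\in\mathcal W$.

For $|x|\le1/2$, we have $e^{x-x^2}\le1+x$. Apply this with $x=-\eta\langle G_t,u\rangle$ and use (4). For every $Z$,

$$\Phi_t(Z-G_t)\le\Phi_{t-1}(Z)-\langle\nabla\Phi_{t-1}(Z),G_t\rangle .$$

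Using $Y_{t-1}$ as a candidate in round $t$ gives $\Psi_t\le\Psi_{t-1}-\langle G_t,W_t\rangle$. Since $\Psi_0\le1$,

$$\Psi_T\le1-\sum_t\langle G_t,W_t\rangle\le1+T .$$

Set $Z=Z_T-Y_T$. Since $\Psi_T\ge\|Y_T\|_F\ge\langle Y_T,U\rangle$,

$$\mathcal R_T(U)\le1-\Psi_T+\langle Z_T,U\rangle\le1+\langle Z,U\rangle. \tag{8}$$

Fix $u\in\mathcal N$ and let $q=\|u\|_{\tilde H_T}^2\le4T$. From $\Phi_T(Z)\le1+T$, we get $\langle Z,u\rangle\le\eta q+\ell/\eta$ for every grid value $\eta$. If $q\le4\ell$, take $\eta=1/2$. Otherwise $\sqrt{\ell/q}\in[2^{-J},1/2)$, and we take the largest grid value not exceeding it. In both cases,

$$\langle Z,u\rangle\le6\sqrt\ell\,\|u\|_M+4\ell .$$

Now let $v$ be any unit-norm rank-one matrix, with nearest net point $u$. Since $v-u$ has rank at most two, $\langle Z,v-u\rangle\le\sqrt2\|Z\|_{\rm op}/T$. Choosing $v$ to attain $\|Z\|_{\rm op}$ gives $\|Z\|_{\rm op}\le12\sqrt{\ell T}+8\ell$. So for every $v$, the error $\langle Z,v-u\rangle$ is at most $12\ell$. Also $\|u\|_M\le\|v\|_M+1/2$. Therefore

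$$\langle Z,v\rangle\le6\sqrt\ell\,\|v\|_M+19\ell .$$

Apply this to each $U_i/\|U_i\|_F$ in (8). ∎

**Proof of Theorem 3.3.** *Step 1: rounding.* Round each gradient entry toward zero to a multiple of $1/(nT)$. Each gradient moves by at most $1/T$. The regret changes by at most $2$, and $\|v\|_{H_T}$ changes by at most $\|v\|_F/\sqrt T$. Both errors are absorbed in the additive terms of Lemma 3.2, up to constants. We may thus assume that the gradients are rounded. Then $Z_t$ takes $O(mn\log T)$ bits.

*Step 2: the sketch.* Let $\delta=1/(2J)$ and $d=\lceil12\delta^{-2}\ln(4|\mathcal N|)\rceil=O(n\log^3T)$. Maintain lists $\mathcal Q_0,\dots,\mathcal Q_J$ of matrices, and define

$$\|u\|_{\tilde H_t}^2=\sum_{i=0}^J\big((1-\delta)d\big)^{-i}\sum_{A\in\mathcal Q_i}\langle A,u\rangle^2. \tag{9}$$

Insert each gradient into $\mathcal Q_0$. When $\mathcal Q_i$ has $2d$ members $A$, empty it and append $d$ signed sums $A'$ of them to $\mathcal Q_{i+1}$. Use the first sign matrix, in a fixed order, for which

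$$(1-\delta)d\sum_A\langle A,u\rangle^2\le\sum_{A'}\langle A',u\rangle^2\le(1+\delta)d\sum_A\langle A,u\rangle^2\quad\text{for all }u\in\mathcal N .$$

One exists by Appendix A.1 and a union bound. Each reduction halves the number of matrices involved, so no level above $J$ is reached.

Reductions never decrease (9) on $\mathcal N$, which proves (4). They never increase the same expression with $1+\delta$ in place of $1-\delta$. Hence, on $\mathcal N$,

$$\|u\|_{\tilde H_T}^2\le\Big(\frac{1+\delta}{1-\delta}\Big)^J\|u\|_{H_T}^2\le4\|u\|_{H_T}^2 .$$

Stored entries are multiples of $1/(nT)$ of magnitude at most $(2d)^J$, so each takes $O(\log^2T)$ bits. The total is $O(Jd\,mn\log^2T)=O(mn^2\log^6T)$.

*Step 3: regret.* Fix $P=L\otimes R$, with orthonormal eigenvectors $v_{ij}=a_ib_j^\top$ and eigenvalues $\pi_{ij}$. Write $U=\sum c_{ij}v_{ij}$. Then $\sum|c_{ij}|\le\sqrt{mn}$, and

$$\sum_{ij}|c_{ij}|\,\|v_{ij}\|_{H_T}\le\Big(\sum_{ij}\pi_{ij}c_{ij}^2\Big)^{1/2}\Big(\sum_{ij}\frac{\|v_{ij}\|_{H_T}^2}{\pi_{ij}}\Big)^{1/2}=\|U\|_P\sqrt{\operatorname{tr}(P^{-1}H_T)} .$$

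Apply Lemma 3.2 with $M=H_T$, and take the infimum over $P$. ∎

**Proof of Proposition 3.4.** Round as above and store $C_t=\sum_{s\le t}G_sG_s^\top$ exactly, in $O(m^2\log T)$ bits. The matrix $\tilde H_t=C_t\otimes I_n$ satisfies (4), because $(a^\top G_tb)^2\le\|G_t^\top a\|^2\|b\|^2$. Take $M=\tilde H_T$.

For an orthonormal eigenbasis $a_i$ of $L$, use the decomposition $U_i=a_ia_i^\top U$. Then $\sum_i\|U_i\|_F\le\sqrt m$, and Cauchy–Schwarz gives

$$\sum_i\|U_i\|_M=\sum_i\|U^\top a_i\|\sqrt{a_i^\top C_Ta_i}\le\|U\|_{L\otimes I}\sqrt{\operatorname{tr}(L^{-1}C_T)} .$$

Since $\operatorname{tr}(L^{-1}C_T)=\operatorname{tr}((L\otimes I)^{-1}H_T)$, Lemma 3.2 gives the claim. ∎

### A.3 From regret to a labeling game

A *machine* has finitely many states. Given a state and a matrix $X$ with $\|X\|_F\le n^8$, it outputs a label $y\in\{\pm1\}$ and a new state. A *run* is a sequence of inputs from a given state. A matrix $u$ *fits* the run if $\langle X,u\rangle=y$ at every step.

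**Lemma A.1 (Reduction).** *Let $K\ge1$ be an integer, $T\ge4K$ and $S\ge\log_2T$. Every $S$-bit learner defines a machine with at most $2^{3S}$ states and the following property. If a rank-one $u$ with $\|u\|_F\le n$ fits a run of length $K$ from the initial state, then $U=u/n$ satisfies both conclusions of Theorem 3.5 for some gradient sequence.*

*Proof.* Let $h=\lfloor\sqrt{T/(4K)}\rfloor$ and $\nu=\epsilon/(2h)$. A machine state consists of the learner's state and the number of rounds used. We add one sink state, in which the output is always $+1$. The number of states is $2^S(T+1)+1\le2^{3S}$.

On input $X$, the machine runs an *epoch*, starting with a counter $\zeta=0$. In each round, it takes $\sigma\in\{\pm1\}$ with

$$\sigma\big(n^{-8}\langle X,W_t\rangle+2\nu\zeta\big)\ge0,$$

breaking ties toward $+1$. It feeds $G_t=\sigma n^{-8}X$ to the learner and adds $\sigma$ to $\zeta$. When $|\zeta|=h$, it outputs $y=-\zeta/h$. If the $T$ rounds run out first, it outputs $+1$ and enters the sink.

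In each round,

$$\langle G_t,W_t\rangle\ge-2\nu\zeta\sigma=\nu\big(1+\zeta^2-(\zeta+\sigma)^2\big).$$

If the run uses $T'$ rounds, the learner's total loss is therefore at least $\nu(T'-Kh^2)$. Fill any remaining rounds with zero gradients.

Since $u$ fits, $|\langle G_t,U\rangle|\le\epsilon$ in every round, so $\|U\|_{H_T}\le\epsilon\sqrt T$. The loss of $U$ is $-\epsilon h$ in a completed epoch and at most $\epsilon h$ in an unfinished one. There are two cases.

- If all $K$ epochs finish, the regret is at least $\epsilon Kh-\nu Kh^2=\epsilon Kh/2$.
- Otherwise $T'=T\ge4Kh^2$, and the regret is at least $3\nu Kh^2-\epsilon h\ge\epsilon Kh/2$.

Finally, $h\ge\frac14\sqrt{T/K}$. ∎

### A.4 Thick sets

From here on, $n$ exceeds a large absolute constant, and

$$p=\lfloor n/2\rfloor,\qquad r=\lfloor mp/1024\rfloor,\qquad Q=32pr^2 .$$

Let $A$ be a nonempty index set with $|A|\le r$, and let $\mathcal E\subseteq(\{0,1\}^p)^A$. A *line in direction $k$* is the set of all members of $\mathcal E$ that agree with a given member outside coordinate $k$. We call $\mathcal E$ *$\tau$-thick* if it is nonempty and all its lines have at least $\tau$ elements.

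*Pruning at level $\tau$* repeatedly deletes a line that currently has fewer than $\tau$ elements. Each line is deleted at most once, and the result is empty or $\tau$-thick.

**Lemma A.2 (Dense sets have thick projections).** *Let $F_k\subseteq\{0,1\}^p$ satisfy $|F_k|\ge2^{3p/4}$, and let $1\le j<|A|$. Suppose $\mathcal E$ has density greater than $2^{-jp/5}$ in $\prod_{k\in A}F_k$. Then, for some $A'\subseteq A$ with $|A'|\ge|A|-j$, the projection of $\mathcal E$ onto $A'$ contains a $2^{p/2}$-thick set.*

*Proof.* Let $\mathcal E_{-k}$ be the projection that drops coordinate $k$. If pruning at level $2^{p/2}$ empties $\mathcal E$, then $|\mathcal E|\le2^{p/2}\sum_k|\mathcal E_{-k}|$. Dropping a suitable $k$ then multiplies the density by at least

$$\frac{|F_k|}{r\,2^{p/2}}\ge2^{p/5}.$$

Repeat with that projection. Density cannot exceed $1$, so fewer than $j$ coordinates are dropped before pruning leaves a nonempty set. ∎

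The next lemma lets the adversary accept either label for all candidates at once.

**Lemma A.3 (Simultaneous splitting).** *Let $\mathcal E$ be $\tau$-thick with $\tau\ge n^{11}$. There are $z\in\{1,\dots,Q\}^p$ and $\theta\in\{0,\dots,pQ\}^A$ such that, for both $i=0$ and $i=1$, the set*

$$\{(x_k)_{k\in A}\in\mathcal E:\ \langle z,x_k\rangle=\theta_k+i\ \text{ for all }k\in A\}$$

*contains a $\tau n^{-8}$-thick subset.*

*Proof.* Draw $z$ uniformly.

*Step 1: one line.* Let $F\subseteq\{0,1\}^p$ have $|F|\ge\tau$. Let $x,x'$ be independent and uniform in $F$, and let $f$ be the mass function of $\langle z,x\rangle$ given $z$. Then

$$\mathbb E_z\|f-f(\cdot+1)\|_2^2=2\Pr[\langle z,x-x'\rangle=0]-2\Pr[\langle z,x-x'\rangle=1].$$

Fix $x,x'$ that differ in at least two positions. Then $\langle z,x-x'\rangle$ has an independent summand of the form $\pm z_i\pm z_{i'}$. The mass function of this summand changes by at most $Q^{-2}$ between consecutive integers, and convolution preserves that bound.

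The remaining pairs $(x,x')$ have probability at most $(p+1)/\tau\le Q^{-2}$. So the displayed expectation is at most $4Q^{-2}$. The function $f-f(\cdot+1)$ is supported on at most $2pQ$ integers, and Cauchy–Schwarz gives

$$\mathbb E_z\|f-f(\cdot+1)\|_1\le\sqrt{8p/Q}=\frac1{2r}.$$

*Step 2: all coordinates.* Let $\mu_z$ be the law of $(\langle z,x_k\rangle)_{k\in A}$ for a uniform element of $\mathcal E$. Condition on the line in direction $k$. Step 1 and convexity give $\mathbb E_z\|\mu_z-\mu_z(\cdot+e_k)\|_1\le1/(2r)$. By the triangle inequality, we can fix $z$ with

$$\|\mu_z-\mu_z(\cdot+\mathbf 1)\|_1\le\tfrac12. \tag{10}$$

*Step 3: preserving thickness.* Partition $\mathcal E$ into pieces by the value of $(\langle z,x_k\rangle)_k$, and prune each piece at level $\tau n^{-8}$. The set $\mathcal E$ has at most $r|\mathcal E|/\tau$ lines. Each splits into at most $pQ+1$ lines of pieces. The fraction of $\mathcal E$ deleted is thus at most $r(pQ+1)n^{-8}\le1/4$.

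Let $\Theta$ be the set of values whose pieces remain nonempty, so $\mu_z(\Theta)\ge3/4$. By (10), $\mu_z(\Theta-\mathbf 1)\ge1/2$. These two sets must intersect, so some $\theta$ has both $\theta\in\Theta$ and $\theta+\mathbf 1\in\Theta$. ∎

### A.5 Long runs and the proof of Theorem 3.5

Fix a machine with at most $2^\Lambda$ states, where $\Lambda=3S\ge mn$. Set

$$j=\Big\lceil\frac{15\Lambda}p\Big\rceil,\qquad K_0=\Big\lfloor\frac{p}{32\log_2n}\Big\rfloor,\qquad K_1=\Big\lfloor\frac r{4j}\Big\rfloor,\qquad K_2=1+\Big\lfloor\frac{mr}{6144\Lambda}\Big\rfloor .$$

In the next three lemmas, assume $K_1\ge1$.

Let $\mathcal U$ be the set of rank-one matrices

$$u=a\,(b^\top,x^\top),\qquad a\in\{1\}\times\{\pm1\}^{m-1},\quad b\in\{\pm1\}^p,\quad x\in\{0,1\}^p,$$

with a zero column appended if $n$ is odd. Each satisfies $\|u\|_F\le n$.

Fix $V\subseteq\mathcal U$ of density $\delta_V\ge e^{-m/1024}$. Draw $u_1,\dots,u_r$ independently and uniformly from $V$, with parts $(a_k,b_k,x_k)$. Define the fibers

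$$F_k=\{x:\ a_k(b_k^\top,x^\top)\in V\}.$$

Given all the pairs $(a_k,b_k)$, the $x_k$ are independent and uniform in their fibers. Call $k$ *good* if both of the following hold:

- $|F_k|\ge2^{3p/4}$;
- $a_kb_k^\top$ is at distance at least $1$ from $\operatorname{span}\{a_lb_l^\top:l\ne k\}$.

Goodness depends only on the pairs.

**Lemma A.4 (Most candidates are good).** *With probability at least $1/2$, at least $3r/4$ indices are good.*

*Proof.* Fibers smaller than $\delta_V2^p/16$ contain at most a $1/16$ fraction of $V$. For large $n$, we have $\delta_V2^p/16\ge2^{3p/4}$. So the first condition fails with probability at most $1/16$.

For the second condition, fix the other samples and let $\Pi$ be the orthogonal projection onto the span in question. Put $\varphi(a,b)=\|\Pi(ab^\top)\|_F$. Since $\|ab^\top\|_F^2=mp$, failure implies $\varphi>\sqrt{mp}/2$.

We first bound the probability of this event under the uniform law on $\mathcal U$. There $a\otimes b$ has identity second moment, so $\mathbb E\varphi^2\le r$. Markov's inequality gives the bound $4r/(mp)\le1/256$. Also, $\varphi$ is separately convex and $\sqrt{m+p}$-Lipschitz on $[-1,1]^{m+p}$, and $\mathbb E\varphi\le\sqrt{mp}/4$. Convex concentration and $m\le3p$ give the second bound

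$$\exp\Big(-\frac{mp}{128(m+p)}\Big)\le e^{-m/512}.$$

The probability is at most the geometric mean of the two bounds, which is $e^{-m/1024}/16$. Under the uniform law on $V$, it is therefore at most $1/16$.

The expected number of indices that are not good is at most $r/8$. Markov's inequality completes the proof. ∎

**Lemma A.5 (One block).** *Fix the pairs $(a_k,b_k)$, a state $s$, and a set $A$ of more than $j$ good indices. Call $(x_k)_{k\in A}\in\prod_{k\in A}F_k$ stuck for $(s,A)$ if no run of length $K_0$ from $s$ is fitted by at least $|A|-j$ of the matrices $u_k$, $k\in A$. The stuck tuples have density at most $2^{-jp/5}$.*

*Proof.* For good $k$, take the component of $a_kb_k^\top$ orthogonal to all the other $a_lb_l^\top$, and divide it by its squared norm. This gives $w_k\in\mathbb R^{m\times p}$ with

$$\|w_k\|_F\le1,\qquad\langle w_k,a_lb_l^\top\rangle=\mathbf 1\{k=l\}.$$

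Suppose the stuck tuples have density greater than $2^{-jp/5}$. By Lemma A.2, their projection onto some $A'$ with $|A'|\ge|A|-j$ contains a $2^{p/2}$-thick set. Apply Lemma A.3 to this set, and give the machine the input

$$X=\Big[\,-\sum_{k\in A'}(2\theta_k+1)w_k\ \ \Big|\ \ 2e_1z^\top\Big],$$

again with a zero column if $n$ is odd. This input is allowed, because

$$\|X\|_F\le r(2pQ+1)+2Q\sqrt p\le n^8 .$$

The first entry of every $a_k$ is $1$, so for all $k\in A'$,

$$\langle X,u_k\rangle=2\big(\langle z,x_k\rangle-\theta_k\big)-1 .$$

These values all equal $-1$ on one of the two thick sets from Lemma A.3, and all equal $+1$ on the other. Keep the set that matches the machine's label, and repeat. We can do this $K_0$ times, since the thickness stays at least

$$2^{p/2}n^{-8K_0}\ge2^{p/4}\ge n^{11}.$$

Take an element of the last set and extend it to a stuck tuple. All its matrices $u_k$ with $k\in A'$ fit the run just constructed. This contradicts the definition of stuck. ∎

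**Lemma A.6 (One period).** *Fix a state $s$. For each state $s'$, let $V(s')$ be the set of $u\in V$ that fit some run of length $K_0K_1$ from $s$ to $s'$. Then $|V(s')|\ge e^{-6\Lambda/r}|V|$ for some $s'$.*

*Proof.* Condition on pairs for which at least $3r/4$ indices are good. By Lemma A.5, the probability that the sampled $x_k$ are stuck for some state and some admissible index set is at most

$$2^\Lambda\cdot2^r\cdot2^{-jp/5}\le\tfrac12 .$$

Suppose they are never stuck. Start from $s$ with all good indices, and play $K_1$ blocks in succession. After each block, discard the at most $j$ indices that do not fit it. At least $3r/4-K_1j\ge r/2>j$ indices remain throughout.

Together with Lemma A.4, this shows that with probability at least $1/4$, some $V(s')$ contains at least $r/2$ of the $r$ samples.

The sets $V(s')$ do not depend on the samples. Let $\gamma=\max_{s'}|V(s')|/|V|$. A union bound over states and index sets gives

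$$\tfrac14\le2^\Lambda\,2^r\,\gamma^{r/2}.$$

Hence $\gamma\ge2^{-2(\Lambda+r+2)/r}\ge e^{-6\Lambda/r}$. ∎

**Proof of Theorem 3.5.** For small $c$, the assumption $S\ge mn$ gives $K\le n^3$, so $T\ge4K$. Take the machine from Lemma A.1. It suffices to find a run of length at least $K$ that is fitted by a rank-one matrix of norm at most $n$, since a longer run can be truncated.

A run of length $n$ always exists. Present $e_1e_1^\top,\dots,e_1e_n^\top$, and let $y\in\{\pm1\}^n$ collect the labels. Then $u=e_1y^\top$ fits.

If $K_1=0$, then $S=\Omega(mn^2)$. Both $mn^2/S$ and $m^2n/S$ are bounded by an absolute constant, so $K=n$ for small $c$, and we are done.

Suppose $K_1\ge1$. Start from the initial state $s_0$ and the set $V_0=\mathcal U$. Repeated use of Lemma A.6 gives states $s_i$ and nested sets $V_i$ with two properties:

- $V_i$ has density at least $e^{-6i\Lambda/r}$ in $\mathcal U$;
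- each member of $V_i$ fits some run of length $K_0K_1$ from $s_{i-1}$ to $s_i$.

The density is at least $e^{-m/1024}$ for $i\le K_2-1$, so the lemma applies $K_2$ times.

Choose any $u\in V_{K_2}$. It lies in every $V_i$, so for each $i$ it fits a run from $s_{i-1}$ to $s_i$. The machine's behavior depends only on its current state, so these runs concatenate. Thus $u$ fits a run of length

$$K_0K_1K_2=\Omega\left(\frac n{\log n}\cdot\frac{mn^2}S\left(1+\frac{m^2n}S\right)\right).$$

For small $c$, the longer of this run and the run of length $n$ has length at least $K$. Lemma A.1 completes the proof. ∎
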